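# Birth-Death Sampling of Strongly Rayleigh Point Processes — a limit on the gain from reversible jump methods

Claude

*Autonomous unpublished manuscript*

Running Head: STATE-INDEPENDENT BIRTHS

## Abstract

Stephens (2000) suggested running a birth-death sampler with births drawn, whatever the current state, from the marginal distribution of a single point under the target. We show how far this rule can be improved when the target is a finite strongly Rayleigh point process on a continuous space. This class includes determinantal processes with Hermitian kernels and their fixed-size versions. Cost is measured by the number of new points generated in one relaxation time, and a birth into a state of zero density is followed at once by a death.

If the target has intensity $\rho$ and $m$ points on average, every reversible sampler costs at least $m$, whatever moves it uses, while births from $\rho/m$ cost at most $8m$. For Hermitian determinantal targets they cost at most $2m$, and this is attained. More generally, the cost of any state-independent birth density $b$ is within these factors of $\operatorname{ess\,sup}\rho/b$. The main step is a Poincaré inequality for strongly Rayleigh processes in which the added point is independent of the configuration. An example shows that under weaker forms of repulsion, state-dependent births can improve on every state-independent choice by an arbitrarily large factor.

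Keywords: Birth-death process, Determinantal point process, MCMC, Negative dependence, Poincaré inequality, Reversible jump, Spectral gap

## 1 Introduction

Many posterior distributions are distributions of a finite set of points: the components of a mixture, the variables in a regression, or the links in a network. They may be simulated by the reversible jump methods of Green (1995), or by the birth-death processes of Preston (1976) and Ripley (1977). In the version of the latter developed by Stephens (2000), points are born at a constant rate from a fixed density, and all dependence on the current state is carried by the death rates. This is simple to implement, since no conditional distribution has to be normalised or simulated.

Stephens used the prior as his birth density. In his Section 5.2 he suggested replacing it by an approximation to the marginal posterior distribution of a randomly chosen point, and argued that this may be preferable to births which adapt fully to the current state. Much more elaborate moves are available, including splits and merges (Richardson and Green, 1997; Cappé *et al.*, 2003) and learned proposals (Sasli *et al.*, 2026). This paper asks how much they can gain over his rule. One might expect the gain to be large when the points interact strongly, because a one-point marginal contains no description of the interaction.

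Most known bounds on spectral gaps concern other choices of births. For Gibbs processes in the continuum, the usual dynamics have a constant death rate and births from the conditional intensity (Bertini *et al.*, 2002; Kondratiev *et al.*, 2013). For the strongly Rayleigh measures of Borcea *et al.* (2009) on $k$-subsets of an $n$-set, the Metropolis exchange chain with uniform proposals has relaxation time $O(kn)$ (Anari *et al.*, 2016; Hermon and Salez, 2023). Deleting a point and redrawing it from its full conditional distribution has relaxation time at most $k$ (Anari *et al.*, 2019).

The work closest to ours concerns proposals from the marginals, also on finite sets. Anari and Dereziński (2020) proved rapid mixing, for a class larger than the strongly Rayleigh one, when of order $k^2$ such points are proposed together. For strongly Rayleigh measures with nearly equal marginals, Anari *et al.* (2022, Theorem 35) obtained mixing in $k\,\mathrm{polylog}(n)$ steps when points are proposed one at a time.

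We show in Section 3 that the relaxation time of the one-at-a-time chain is at most $8k$, with no logarithmic factors and no dependence on the underlying space. The result holds on continuous spaces and for a random number of points, with $k$ replaced by its mean $m$. An elementary argument shows that on a continuous space no reversible sampler can generate fewer than $m$ new points per relaxation time. Thus, for strongly Rayleigh targets and by this measure of cost, no reversible scheme improves on Stephens' rule by more than a factor of 8. For Hermitian determinantal targets the largest possible factor is exactly 2. Unlike those of Anari *et al.* (2022), our bounds concern the relaxation time rather than the mixing time.

Section 4 gives examples, among them a repulsive target for which the conclusion fails. Section 5 discusses the scope of the results, and the proofs are collected in Section 6.

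## 2 Samplers for point processes

### 2.1 Notation

Let $\Phi$ be a standard Borel space with a $\sigma$-finite measure $\nu$ which has no atoms, and let $\Omega$ be the set of finite subsets of $\Phi$. We write $y\cup\phi$ and $y\setminus\phi$ for the addition and removal of a point, and $N(A)=|y\cap A|$. Let $\Lambda$ be the measure on $\Omega$ induced by $\sum_{k\ge0}\nu^k/k!$. For measurable $g\ge0$ it satisfies

$$\int\sum_{\phi\in y}g(y\setminus\phi,\phi)\,\Lambda(dy)=\iint g(y,\phi)\,\nu(d\phi)\,\Lambda(dy).\tag{1}$$

The *target* is a probability measure $\mu(dy)=h(y)\Lambda(dy)$, under which all expectations are taken unless otherwise stated. Its intensity and mean size are

$$\rho(\phi)=\int h(y\cup\phi)\,\Lambda(dy),\qquad m=\int\rho\,d\nu=\mathrm E|y|,$$

and we assume throughout that $0<m<\infty$. This is the setting of Stephens (2000, Section 5.3). In his notation $h(y)\propto k!\,r(y)L(y)$, where $k=|y|$, $r$ is the prior density and $L$ is the likelihood.

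### 2.2 Reversible samplers and their cost

By a *reversible sampler* we mean a kernel $q(y,dy')$ of jump rates such that the measure $J(dy,dy')=\mu(dy)q(y,dy')$ is symmetric, and such that the mean rate of creation of new points,

$$c=\int|y'\setminus y|\,J(dy,dy'),$$

is finite. This covers birth-death processes satisfying detailed balance. Taking $q$ to be the transition kernel, it also covers reversible jump chains, whose moves may split, merge or displace any number of points. A displaced point counts as a new one.

The Dirichlet form of the sampler is

$$\mathcal E(F)=\tfrac12\int\{F(y')-F(y)\}^2\,J(dy,dy').$$

The *relaxation time* $\tau$ is the least constant such that $\operatorname{Var}F\le\tau\,\mathcal E(F)$ for all bounded measurable $F$. It is the reciprocal of the spectral gap. We define the *cost* of the sampler to be $c\tau$, taken as infinite if $\tau=\infty$. The cost does not depend on the unit of time, and makes no charge for rejected proposals.

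### 2.3 State-independent births

Fix a birth rate $\lambda_b>0$ and a probability density $b$ with respect to $\nu$.

**Algorithm 2.1.** From a state $y$ with $h(y)>0$, the following events occur in continuous time.

1. Each $\phi\in y$ dies at rate $\lambda_b\,b(\phi)\,h(y\setminus\phi)/h(y)$.
2. At rate $\lambda_b$ a point $\phi$ is drawn from $b$, giving $y'=y\cup\phi$. If $h(y')>0$, the process moves to $y'$. Otherwise it moves to $y'\setminus\psi$, where $\psi\in y'$ is chosen with probability proportional to $b(\psi)h(y'\setminus\psi)$.

When $h>0$ everywhere, this is the process given by equation (37) of Stephens (2000) with constant birth rate and birth density. Stephens excludes births into states of zero density. We instead allow them, and treat the resulting death rates as infinite. For targets of fixed size, births and deaths then alternate, and we obtain the one-point case of the chain of Anari and Dereziński (2020).

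**Lemma 2.1.** *Algorithm 2.1 is a reversible sampler, and creates points in a set $A$ at mean rate at most $\lambda_b\int_Ab\,d\nu$. Its Dirichlet form is*

$$\mathcal E(F)=\lambda_b\min_G\int\mathrm E\{G(y\cup\phi)-G(y)\}^2\,b(\phi)\,\nu(d\phi),\tag{2}$$

*where the minimum is over bounded measurable $G$ which agree with $F$ on $\{h>0\}$.*

*Proof.* See Section 6.1. □

For this algorithm we charge for every birth, including those which are undone at once. Its cost is therefore defined to be

$$C(b)=\lambda_b\tau,$$

which does not depend on $\lambda_b$. This convention can only favour its competitors.

### 2.4 Strongly Rayleigh targets

A polynomial is *stable* if it does not vanish when all of its arguments have positive imaginary part. A random subset $S$ of a finite set is *strongly Rayleigh* if $\mathrm E\prod_{x\in S}z_x$ is stable (Borcea *et al.*, 2009).

We call the target $\mu$ strongly Rayleigh if, for every finite measurable partition $A_1,\dots,A_\ell$ of $\Phi$, the vector $(N(A_1),\dots,N(A_\ell))$ is a limit in distribution of vectors whose probability generating functions are stable polynomials (compare Liggett and Vandenberg-Rodes, 2011). The limit is included to allow an unbounded number of points. Examples are finite Poisson processes, independent samples of fixed size, the determinantal processes below, and determinantal processes conditioned on their size.

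**A special case**

Let $f_1,f_2,\dots$ be orthonormal in $L^2(\nu)$, let $0\le\lambda_i\le1$ with $\sum_i\lambda_i=m$, and put

$$K(\phi,\psi)=\sum_i\lambda_if_i(\phi)\overline{f_i(\psi)}.$$

The target is *determinantal* with kernel $K$ if its correlation functions are $\det\{K(\phi_i,\phi_j)\}$ (Soshnikov, 2000). We use the word only for Hermitian kernels of this form, and write $\theta=\max_i\lambda_i$. The value $\theta=1$ is allowed.

## 3 Bounds on the cost of sampling

### 3.1 A lower bound for all targets

For a birth density $b$ define

$$W(b)=\operatorname*{ess\,sup}_{\phi}\frac{\rho(\phi)}{b(\phi)},$$

with $0/0=0$. Then $W(b)\ge m$, with equality exactly when $b=\rho/m$ almost everywhere.

**Theorem 3.1.** *For any target as in Section 2.1, every reversible sampler has cost at least $m$. Moreover $C(b)\ge W(b)$ for every birth density $b$.*

*Proof.* See Section 6.2. □

The proof uses test functions to express a simple fact: a sampler has not forgotten its state until it has replaced its points. The substance of the paper is that for strongly Rayleigh targets Algorithm 2.1 meets no further obstacle.

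### 3.2 A variance inequality

**Theorem 3.2.** *If the target is strongly Rayleigh, then every bounded measurable $F:\Omega\to\mathbb R$ satisfies*

$$\operatorname{Var}F\le\gamma\int\mathrm E\{F(y\cup\phi)-F(y)\}^2\,\rho(\phi)\,\nu(d\phi)\tag{3}$$

*with $\gamma=8$. If the target is determinantal, (3) holds with $\gamma=1+\theta\le2$.*

*Proof.* See Sections 6.3–6.5. □

For a Poisson process, (3) with $\gamma=1$ is the classical Poincaré inequality (Last and Penrose, 2017, Theorem 18.7). For an independent sample of fixed size it is a form of the jackknife inequality of Efron and Stein (1981). In Theorem 3.2 the points of $y$ may be strongly dependent, yet the added point is still independent of $y$.

### 3.3 Choosing the birth density

**Theorem 3.3.** *Let the target be strongly Rayleigh, and let $\gamma$ be as in Theorem 3.2. Then for every birth density $b$,*

$$W(b)\le C(b)\le\gamma\,W(b).\tag{4}$$

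*In particular $C(\rho/m)$ is at most 8 times the cost of any reversible sampler for the same target. For determinantal targets 8 may be replaced by 2, and by no smaller constant.*

*Proof.* The first inequality is in Theorem 3.1. For the second, suppose $W(b)<\infty$, and apply (3) to the function $G$ attaining the minimum in (2). Since $G=F$ almost surely and $\rho\le W(b)b$ almost everywhere, we obtain $\operatorname{Var}F\le\gamma W(b)\mathcal E(F)/\lambda_b$. This proves (4). Hence $C(\rho/m)\le\gamma m$, whereas every reversible sampler costs at least $m$. Section 4.1 shows that the factor 2 is attained. □

The relaxation time of the independence Metropolis–Hastings sampler is the supremum of the ratio of target density to proposal density (Liu, 1996; Mengersen and Tweedie, 1996). By (4), the same formula governs Algorithm 2.1 up to a constant factor, with the one-point intensity in place of the joint density. In particular $\rho$ need not be known exactly: if $\rho\le\tilde\rho$, births proportional to $\tilde\rho$ cost at most $\gamma\int\tilde\rho\,d\nu$.

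**Remark 3.4.** The density $\rho/m$ describes a point chosen from the pooled output of a long run. One could instead choose a point uniformly from a single non-empty draw, obtaining a density $b^*$. The two agree when $|y|$ is fixed.

For a strongly Rayleigh target, negative correlation gives $\mathrm E\{N(A)|y|\}\le(m+1)\mathrm EN(A)$. (Use the representation in Section 6.5 and Fatou's lemma.) By the Cauchy–Schwarz inequality,

$$\mathrm E\{N(A)/|y|;\ y\ne\emptyset\}\ge\frac{\mathrm EN(A)}{m+1}.$$

Thus $W(b^*)\le(m+1)\Pr(y\ne\emptyset)\le\min(m+1,2m)$, and this reading of Stephens' rule is also optimal up to a constant factor.

## 4 Examples

### 4.1 Example 1: Separated points

Let $m$ be an integer, let $\Phi$ consist of $m$ copies of $[0,1]$, and let the target place one uniform point on each copy, independently. This is determinantal, the $f_i$ being the indicators of the copies and all $\lambda_i=1$.

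Take $b=\rho/m$ and $\lambda_b=m$. Each copy receives births at rate 1. After a birth, either the old or the new point on that copy dies, with equal probabilities. The points are therefore refreshed independently at rate $1/2$, so that $\tau=2$ and $C(\rho/m)=2m$.

The sampler which simply redraws each point at rate 1 has $\tau=1$ and cost $m$. Thus the lower bound $m$ and the determinantal upper bound $2m$ are attained by the same target.

### 4.2 Example 2: Variable selection

Consider a normal linear regression with known variance and $p$ orthogonal covariates. As in Stephens (2000), a model is a set of points $(i,\beta_i)$, $i\in S$. Give $S$ any strongly Rayleigh prior, and given $S$ let the coefficients be independent with a positive prior density $g$.

By orthogonality the likelihood is proportional to a product $\prod_{i\in S}w_i(\beta_i)$. Put $B_i=\int w_ig$. The posterior for $S$ is the prior reweighted by $\prod_{i\in S}B_i$, and so is strongly Rayleigh. Given $S$, the coefficients are independent with densities $w_ig/B_i$. The generating function of any vector of counts is obtained from that of $S$ by substituting convex combinations of variables, which preserves stability. Theorem 3.3 therefore applies for every data set.

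Let $\rho_i$ be the posterior probability that $i\in S$. If a birth chooses $i$ uniformly and $\beta_i$ from its prior, the cost is between 1 and 8 times

$$p\,\max_i\ \rho_i\,\frac{\sup_\beta w_i(\beta)}{B_i}.$$

Births from the posterior intensity cost between 1 and 8 times $\sum_i\rho_i$, the posterior mean of the model size.

### 4.3 Example 3: Tree-structured networks

For tree-structured belief networks on $p$ variables with the decomposable priors of Meilă and Jaakkola (2006), the posterior probability of a tree is proportional to a product of edge weights $w_e$. The edge set is then determinantal (Burton and Pemantle, 1993; Lyons, 2003). Let $\rho_e$ be the posterior probability of edge $e$.

Algorithm 2.1 becomes the following chain. Draw $e$ with probability $\rho_e/(p-1)$. If it is not in the tree, add it, and delete an edge $f$ of the resulting cycle with probability proportional to $\rho_f/w_f$.

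This chain has relaxation time at most $2(p-1)$, whatever the weights. To see this, attach an independent uniform mark to each edge, and apply Theorem 3.3 to functions which ignore the marks.

### 4.4 Example 4: An inhibition process

We now show that repulsion alone is not enough. The Fano plane has seven vertices and seven lines, each line has three vertices, and any two vertices lie on exactly one line. Let $\Phi$ consist of seven copies of $[0,1]$, called cells, one for each vertex. Call $y$ *admissible* if its points lie in distinct cells which belong to a common line. For $z\ge1$ put

$$h(y)=\frac{z^{|y|}}{Z}\,I(y\text{ admissible}),\qquad Z=1+7z+21z^2+7z^3.$$

**Proposition 4.1.** *This target has a conditional intensity which is decreasing in $y$, and a pair correlation function which is less than 1. Every state-independent birth density has $C(b)\ge6z/7$, but there is a birth-death process with state-dependent births whose cost is at most 150.*

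*Proof.* The conditional intensity is $z\,I(y\cup\phi\text{ admissible})$, which is decreasing in $y$. The intensity is $(z+6z^2+3z^3)/Z$. The two-point intensity is $(z^2+z^3)/Z$ for distinct cells, and zero within a cell. The claim about pair correlation follows from

$$(1+z)Z=1+8z+28z^2+28z^3+7z^4<(1+6z+3z^2)^2.$$

Fix a line, and let $G$ be the indicator that all three of its cells are occupied. Then $\mathrm EG=z^3/Z\le1/7$, so $\operatorname{Var}G\ge6z^3/(7Z)$. A birth changes $G$ only if the admissible state $y$ consists of points in two of these cells and the birth falls in the third. Each such pair of cells has probability $z^2/Z$, so (2) gives $\mathcal E(G)\le\lambda_bz^2/Z$. Hence $C(b)\ge6z/7$.

For the competitor, in an admissible state with $j$ points let each point die at rate $z^{3-j}$, and let births occur with intensity $z^{3-j}$ at all positions which preserve admissibility. Since $h(y)z^{3-|y|}=z^3/Z$ is constant, detailed balance holds. The admissible states of sizes 1, 2 and 3 have $\Lambda$-measure 7, 21 and 7, so $c=70z^3/Z\le10$. Also $\mathcal E(F)=(z^3/Z)D(F)$, where

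$$D(F)=\int_{\text{admissible}}\ \sum_{\phi\in y}\{F(y)-F(y\setminus\phi)\}^2\,\Lambda(dy).$$

Join each admissible $y$ to $\emptyset$ by deleting its points in random order, which takes at most three steps. When $y$ is integrated against $\Lambda$, these paths visit states of sizes 1, 2 and 3 with total masses 35, 28 and 7. By symmetry each mass is spread uniformly over the admissible states of that size, so it has density at most 5 with respect to $\Lambda$. The Cauchy–Schwarz inequality gives

$$\operatorname{Var}F\le\frac{z^3}{Z}\int_{\text{admissible}}\{F(y)-F(\emptyset)\}^2\,\Lambda(dy)\le15\,\frac{z^3}{Z}\,D(F).$$

Thus $\tau\le15$ and $c\tau\le150$. □

## 5 Discussion

### 5.1 What the cost measures

We have counted new points, and not arithmetic operations. Algorithm 2.1 requires a density ratio for each existing point after every jump, and an approximation to $\rho$ must be found beforehand. On the other side, competitors have been given their proposal distributions and their rejections free of charge. For strongly Rayleigh targets, any large improvement in relaxation time per unit of computation must therefore come from making each new point cheaper.

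Reversibility is not essential to the lower bound. Let $(Y_t)$ be any stationary process with marginal $\mu$, Markov or not, which creates points at mean rate $c$. Applying Theorem 3.1 with $J$ equal to the symmetrised law of $(Y_0,Y_t)$ gives

$$\sup_F\operatorname{Corr}\{F(Y_0),F(Y_t)\}\ge1-ct/m.$$

Such a process must therefore create at least $m/2$ points on average before all autocorrelations fall to $1/2$.

### 5.2 Other targets

The lower bounds need no assumption about dependence, but Proposition 4.1 shows that the upper bound does. We do not claim that the posterior distribution of a mixture model is strongly Rayleigh, even under a determinantal prior. Our upper bounds concern the general point process version of Stephens' method, in which no mixture weights are rescaled.

The best constant in (3) for strongly Rayleigh targets lies between 2 and 8, and we have not determined it. We also leave open whether (3) holds, with some universal constant, for measures with log-concave generating polynomials. These can have positively correlated points, which invalidates the step (12) below.

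## 6 Appendix: Proofs

Where partitions are needed, we identify $\Phi$ with a Borel subset of $[0,1]$ and use the nested partitions into dyadic intervals.

### 6.1 Proof of Lemma 2.1

For $\phi\in y'$ put $\alpha(y';\phi)=\lambda_bb(\phi)h(y'\setminus\phi)$, and let $\alpha(y')=\sum_{\phi\in y'}\alpha(y';\phi)$. By (1), births from $y'\setminus\phi$ to $y'$ occur under $\mu$ at rate $\alpha(y';\phi)\Lambda(dy')$.

If $h(y')>0$, the reverse deaths occur at the same rate. If $h(y')=0$ and $\alpha(y')>0$, the combined move from $y'\setminus\phi$ to $y'\setminus\psi$ occurs at rate

$$\frac{\alpha(y';\phi)\,\alpha(y';\psi)}{\alpha(y')}\,\Lambda(dy'),$$

which is symmetric in $\phi$ and $\psi$. Hence $J$ is symmetric. Points are created only by births, which gives the bound on the creation rate.

Adding the contributions of the two kinds of move, we find

$$\mathcal E(F)=\int\sum_{\phi\in y'}\alpha(y';\phi)\{G(y')-F(y'\setminus\phi)\}^2\,\Lambda(dy').$$

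Here $G(y')=F(y')$ if $h(y')>0$. Otherwise $G(y')$ is the mean of the values $F(y'\setminus\phi)$ with weights $\alpha(y';\phi)$, or zero if all the weights vanish. A weighted mean minimises the weighted sum of squares, and $F(y'\setminus\phi)=G(y'\setminus\phi)$ whenever $\alpha(y';\phi)>0$. A second use of (1) gives (2). □

### 6.2 Proof of Theorem 3.1

We may assume that $\tau<\infty$. Let $A\subset\Phi$ be measurable, and let $c(A)=\int|(y'\setminus y)\cap A|\,dJ$. Divide $A$ into dyadic cells $A_1,\dots,A_\ell$, and put

$$p_j=\Pr\{N(A_j)>0\},\qquad F(y)=\sum_j\epsilon_j\,I\{N(A_j)>0\},$$

where the $\epsilon_j$ are independent uniform signs.

Averaged over the signs, $\operatorname{Var}F$ equals $\sum_jp_j(1-p_j)$. Similarly, the average of $\{F(y')-F(y)\}^2$ is the number of cells occupied by just one of $y$ and $y'$, which is at most $|(y\triangle y')\cap A|$. Since $J$ is symmetric, it follows that

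$$\sum_jp_j(1-p_j)\le\tau\,c(A).$$

Now refine the partition. As $\rho\,d\nu$ is finite and has no atoms, $\max_jp_j\le\max_j\int_{A_j}\rho\,d\nu\to0$. The sum $\sum_jp_j$ is the mean number of occupied cells, and increases to $\mathrm EN(A)$. Hence

$$\int_A\rho\,d\nu\le\tau\,c(A).$$

Taking $A=\Phi$ gives $c\tau\ge m$. For Algorithm 2.1, Lemma 2.1 gives $\int_A\rho\,d\nu\le C(b)\int_Ab\,d\nu$ for every $A$, and so $W(b)\le C(b)$. □

### 6.3 Strongly Rayleigh measures on a finite set

Let $S$ be a random subset of a finite set $V$, and let $F$ be a real function on all subsets of $V$. Write

$$s_x=I(x\in S),\qquad\rho_x=\mathrm Es_x,\qquad\Delta(S,x)=\{F(S\cup x)-F(S)\}^2.$$

The finite version of (3) is

$$\operatorname{Var}F(S)\le\gamma\,\mathrm E\sum_{x\notin S}\rho_x\,\Delta(S,x).\tag{5}$$

**Lemma 6.1.** *If $S$ is strongly Rayleigh and has fixed size $k$, then (5) holds with $\gamma=8$.*

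We use the following published facts.

- The strongly Rayleigh property is preserved by limits, by taking the complement of $S$, and by reweighting with $\prod_{x\in S}w_x$ for positive $w_x$. It implies that $\operatorname{Cov}(s_i,s_x)\le0$ for $i\ne x$ (Borcea *et al.*, 2009).
- For a strongly Rayleigh set of fixed size $k\ge1$, consider the chain which deletes a uniformly chosen element and then redraws $S$ conditionally on containing the remaining $k-1$. Its spectral gap is at least $1/k$. This is a case of Anari *et al.* (2019, Theorem 1.1), since homogeneous stable polynomials with non-negative coefficients are strongly log-concave.

The idea of the proof comes from stochastic localisation (Eldan, 2013; Chen and Eldan, 2022), a form of which also underlies Anari *et al.* (2022). We perturb the weight of each element with variance inversely proportional to its *current* marginal. Heuristically, a small marginal $r$ then behaves like a critical branching diffusion, which survives to time $t$ with probability $1-e^{-2r/t}$, while the variance of $F$ decays at rate at most 1. The proof itself uses only a minimum principle.

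*Proof.* **Step 1: two preliminary inequalities.** With $x$ uniform in $S$, the Dirichlet form of the chain above at a function $G$ is $\mathrm E\operatorname{Var}\{G(S)\mid S\setminus x\}$. This is at most $\mathrm E\{G(S)-G(S\setminus x)\}^2$. So for any function $G$ on subsets,

$$\operatorname{Var}G(S)\le\mathrm E\sum_{x\in S}\{G(S)-G(S\setminus x)\}^2,\tag{6}$$

which also holds trivially when $k=0$.

Let $V_+=\{x:\rho_x>0\}$. Applying (6) to the strongly Rayleigh set $V_+\setminus S$ gives

$$\operatorname{Var}F\le\mathrm E\sum_{x\notin S}I(\rho_x>0)\,\Delta(S,x).\tag{7}$$

Applying (6) to a linear function gives $\operatorname{Var}\sum_ia_is_i\le\sum_ia_i^2\rho_i$. Take $a_i=\operatorname{Cov}(F,s_i)/\rho_i$ for $i\in V_+$ and $a_i=0$ otherwise. Then $\sum_ia_i^2\rho_i=\operatorname{Cov}(F,\sum_ia_is_i)$, and the Cauchy–Schwarz inequality yields

$$\sum_{i\in V_+}\frac{\operatorname{Cov}(F,s_i)^2}{\rho_i}\le\operatorname{Var}F.\tag{8}$$

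**Step 2: an interpolating function.** For $t>0$ and $0\le r<1$ define

$$u(t,r)=1-(1-r)H,\qquad H=\exp\Big\{-\frac{2r}{t(1-r)}\Big\}.$$

Set $u(t,1)=1$ and $u(0,r)=I(r>0)$. Then $u$ is non-negative and lower semicontinuous on $[0,1]^2$. For $t>0$ and $r<1$, differentiation gives

$$u_r=\Big\{1+\frac{2}{t(1-r)}\Big\}H,\qquad u_{rr}=-\frac{4H}{t^2(1-r)^3},\qquad u_t=-\frac{2rH}{t^2}.$$

Consequently

$$u_r\ge0,\qquad u_{rr}\le0,\qquad\tfrac12r(1-r)^2u_{rr}\le u_t.\tag{9}$$

Since $u(t,\cdot)$ is concave and vanishes at zero, we also have

$$u(t,r)\le(1+2/t)\,r.\tag{10}$$

**Step 3: the minimum principle.** Keep $F$ fixed. Let $\mathcal S$ be the compact set of all strongly Rayleigh distributions $\pi$ on $k$-subsets of $V$. On $[0,1]\times\mathcal S$ define

$$\Psi(t,\pi)=\sum_S\pi(S)\sum_{x\notin S}u\{t,\rho_x(\pi)\}\,\Delta(S,x)-e^{-t}\operatorname{Var}_\pi F.$$

This function is lower semicontinuous, and $\Psi(0,\pi)\ge0$ by (7). We claim that $\Psi\ge0$ everywhere.

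If not, then for some $\delta>0$ the function $\Psi+\delta t$ attains a negative minimum at a point $(t,\pi)$, necessarily with $t>0$. At this point $\partial_t\Psi\le-\delta$. In the rest of this step all moments are taken under $\pi$, and we write $\sigma_{ix}=\operatorname{Cov}(s_i,s_x)$.

For $i\in V_+$ and $|\epsilon|<1$ consider

$$\pi_\epsilon(S)=\pi(S)\{1+\epsilon(s_i-\rho_i)\}.$$

This is a probability distribution obtained from $\pi$ by reweighting the single element $i$, so it belongs to $\mathcal S$. Its marginals are $\rho_x+\epsilon\sigma_{ix}$, and $\operatorname{Var}_{\pi_\epsilon}F$ is a quadratic in $\epsilon$ whose $\epsilon^2$ coefficient is $-\operatorname{Cov}(F,s_i)^2$.

Only terms with $\pi(S)>0$ and $x\notin S$ contribute to $\Psi(t,\pi_\epsilon)$, and for these $\rho_x<1$. Thus $\Psi(t,\pi_\epsilon)$ is smooth near $\epsilon=0$, where it has a minimum. Its $\epsilon^2$ coefficient is therefore non-negative:

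$$0\le\sum_S\pi(S)\sum_{x\notin S}\Delta(S,x)\Big\{(s_i-\rho_i)\sigma_{ix}\,u_r+\tfrac12\sigma_{ix}^2\,u_{rr}\Big\}+e^{-t}\operatorname{Cov}(F,s_i)^2.\tag{11}$$

Here the derivatives of $u$ are evaluated at $(t,\rho_x)$.

We divide (11) by $\rho_i$ and sum over $i\in V_+$. When $\pi(S)>0$ and $x\notin S$,

$$\sum_{i\in V_+}\frac{(s_i-\rho_i)\sigma_{ix}}{\rho_i}=\sum_{i\in S}\frac{\sigma_{ix}}{\rho_i}-\operatorname{Cov}(|S|,s_x)\le0,\tag{12}$$

because $|S|$ is constant and $\sigma_{ix}\le0$ for $i\ne x$. Also, keeping only the term $i=x$,

$$\sum_{i\in V_+}\frac{\sigma_{ix}^2}{\rho_i}\ge\rho_x(1-\rho_x)^2,$$

an inequality which is trivial if $\rho_x=0$. Combining these bounds with (8) and (9), we obtain

$$0\le\sum_S\pi(S)\sum_{x\notin S}\Delta(S,x)\,u_t(t,\rho_x)+e^{-t}\operatorname{Var}_\pi F=\partial_t\Psi\le-\delta.$$

This contradiction proves the claim.

By (10), the inequality $\Psi\ge0$ gives (5) with $\gamma=e^t(1+2/t)$. At $t=3/4$ this is $\tfrac{11}{3}e^{3/4}<8$. □

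### 6.4 Determinantal measures on a finite set

**Lemma 6.2.** *Let $S\subset V$ be determinantal with a Hermitian kernel $K$ whose eigenvalues lie in $[0,\theta]$, where $\theta\le1$. Then (5) holds with $\gamma=1+\theta$.*

*Proof.* We use the representation of determinantal measures by exterior algebra (Lyons, 2003). Inner products are conjugate linear in their first argument.

**Step 1: the representation.** Write $K=\sum_{i=1}^d\lambda_if_if_i^*$ with the $f_i$ orthonormal. Enlarge $V$ to $V'$ by adding elements $1',\dots,d'$, and put

$$v_i=\sqrt{\lambda_i}\,f_i+\sqrt{1-\lambda_i}\,e_{i'},$$

where the $e_x$ are the coordinate vectors of $\mathbb C^{V'}$. The $v_i$ are orthonormal. Let $P$ be the orthogonal projection onto their span, and let $Q=I-P$. The submatrix of $P$ indexed by $V$ is $K$.

Expand $\omega=v_1\wedge\dots\wedge v_d$ in the coordinate basis as $\sum_T\omega_Te_T$. The numbers $|\omega_T|^2$ form the determinantal distribution with kernel $P$, under which $T\cap V$ is distributed as $S$. Extend $F$ by $F(T)=F(T\cap V)$, and let it act on the exterior algebra by $Fe_T=F(T)e_T$. We may assume that $\mathrm EF=0$. Then $\xi=F\omega$ is orthogonal to $\omega$, and $\|\xi\|^2=\operatorname{Var}F$.

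Let $a^*(v)$ denote exterior multiplication on the left by $v$, let $a(v)$ be its adjoint, and write $a_x=a(e_x)$. These operators have norm $\|v\|$ and satisfy

$$a(v)^2=0,\qquad a(v)a^*(w)+a^*(w)a(v)=\langle v,w\rangle I.\tag{13}$$

**Step 2: an upper bound on the variance.** Complete $v_1,\dots,v_d$ to an orthonormal basis. In a wedge product of $d$ basis vectors, the number of $v_1,\dots,v_d$ which are absent equals the number of other basis vectors which are present. This number is at least one unless the product is $\omega$. Expanding $\xi$ in these products gives

$$\operatorname{Var}F\le M:=\sum_{i\le d}\|a^*(v_i)\xi\|^2=\sum_{i>d}\|a(v_i)\xi\|^2=\sum_{x\in V'}\|a(Qe_x)\xi\|^2.\tag{14}$$

**Step 3: expressing $M$ in terms of births.** Put

$$\eta_x=(Fa_x^*-a_x^*F)\,\omega=\sum_{T\not\ni x}\omega_T\{F(T\cup x)-F(T)\}\,e_x\wedge e_T.$$

Then $\eta_x=a_x^*a_x\eta_x$, and $\eta_x=0$ for $x\notin V$. Moreover

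$$D:=\sum_{x\in V}\rho_x\|\eta_x\|^2=\mathrm E\sum_{x\in V\setminus S}\rho_x\,\Delta(S,x).$$

For $i\le d$ we have $a^*(v_i)\omega=0$, and so $a^*(v_i)\xi=-\sum_xv_i(x)\eta_x$. Since $Pe_x=\sum_{i\le d}\overline{v_i(x)}\,v_i$, it follows that

$$M=-\sum_{x\in V}\langle a^*(Pe_x)\xi,\eta_x\rangle=-\sum_{x\in V_+}\sqrt{\rho_x}\,\langle a_xa^*(w_x)\xi,\ a_x\eta_x\rangle,$$

where $w_x=Pe_x/\sqrt{\rho_x}$ is a unit vector. By the Cauchy–Schwarz inequality,

$$M^2\le D\sum_{x\in V_+}\|a_xa^*(w_x)\xi\|^2.\tag{15}$$

**Step 4: bounding the sum in (15).** We have $e_x=\sqrt{\rho_x}\,w_x+Qe_x$, with $Qe_x$ orthogonal to $w_x$. By (13),

$$a_xa^*(w_x)\xi=\sqrt{\rho_x}\,a(w_x)a^*(w_x)\xi-a^*(w_x)a(Qe_x)\xi.$$

The two terms are orthogonal because $a(w_x)^2=0$. Hence

$$\|a_xa^*(w_x)\xi\|^2\le\|a^*(Pe_x)\xi\|^2+\|a(Qe_x)\xi\|^2.$$

Sum this over $x\in V_+$. The second terms contribute at most $M$, by (14). Since $\sum_{x\in V}v_i(x)\overline{v_j(x)}=\lambda_iI(i=j)$ for $i,j\le d$, the first terms contribute

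$$\sum_{i\le d}\lambda_i\|a^*(v_i)\xi\|^2\le\theta M.$$

Thus (15) gives $M\le(1+\theta)D$, and (14) completes the proof. □

### 6.5 Proof of Theorem 3.2

Say that a random vector $N=(N_1,\dots,N_\ell)$ of non-negative integers has property $\mathcal P(\gamma)$ if, for all bounded $f$,

$$\operatorname{Var}f(N)\le\gamma\sum_j(\mathrm EN_j)\,\mathrm E\{f(N+e_j)-f(N)\}^2.$$

If $S$ satisfies (5) for all $F$, then its counts in disjoint subsets of $V$ have this property. The property also passes to limits in distribution, provided the means converge. We first establish it for the counts of $y$ in a finite partition $A_1,\dots,A_\ell$.

**Strongly Rayleigh targets.** Suppose first that $N$ has a stable generating polynomial $g$ of degree $d\ge1$; the case $d=0$ is trivial. We use two results of Borcea *et al.* (2009, Section 4).

- Because $g$ has non-negative coefficients, its homogenisation $z_0^dg(z_1/z_0,\dots,z_\ell/z_0)$ is stable.
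- Stability is preserved by polarisation. This replaces each power $z_j^a$ by the $a$th elementary symmetric polynomial in $d$ new variables $z_{j1},\dots,z_{jd}$, divided by $\binom da$.

The two operations produce the generating polynomial of a strongly Rayleigh set of fixed size $d$, whose counts in the groups $j=1,\dots,\ell$ are distributed as $N$. By Lemma 6.1, $N$ has property $\mathcal P(8)$.

In general, $N$ is a limit in distribution of such vectors. The total count of each has a generating polynomial with only real zeros. It is therefore a sum of independent Bernoulli variables, and its variance is at most its mean. By tightness and Chebyshev's inequality these means are bounded, and hence so are the second moments. The means of all coordinates therefore converge, and $N$ has property $\mathcal P(8)$.

**Determinantal targets.** The generating function of the counts is the Fredholm determinant $\det\{I+\sum_j(z_j-1)I_{A_j}K\}$ (Soshnikov, 2000). If $K$ has finite rank $d$, this equals $\det\{I+\sum_j(z_j-1)B_j\}$, where $B_j$ is the positive semidefinite $d\times d$ matrix with entries

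$$(B_j)_{il}=\sqrt{\lambda_i\lambda_l}\int_{A_j}\overline{f_i}\,f_l\,d\nu.$$

Write $B_j=\sum_{x\in V_j}g_xg_x^*$, with vectors $g_x\in\mathbb C^d$ and disjoint finite index sets $V_j$. The Gram matrix $K'=(g_x^*g_{x'})$ has the same non-zero eigenvalues as $\sum_jB_j=\operatorname{diag}(\lambda_i)$. By the identity $\det(I+XY)=\det(I+YX)$, the counts in the $V_j$ of the determinantal set with kernel $K'$ have the generating function above. Lemma 6.2 therefore gives $\mathcal P(1+\theta)$.

If $K$ has infinite rank, its truncations converge in trace norm. The generating functions and the means then converge, and the same conclusion holds.

**General functions.** Since $\nu$ has no atoms, we have now proved (3) for every bounded function of the counts in a finite partition. Let $\mu^+$ be the law of $y\cup\phi$, where $y\sim\mu$ and $\phi\sim\rho/m$ are independent. Both sides of (3) are continuous in $F$ with respect to the norm of $L^2(\mu+\mu^+)$.

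The counts in the dyadic partitions generate the $\sigma$-field of $\Omega$. By martingale convergence under $(\mu+\mu^+)/2$, every bounded measurable $F$ is a limit in this norm of bounded functions of such counts. Hence (3) holds for $F$. □
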